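# High-Dimensional Gaussian Graphical Model Selection: A Source Coding Theorem and the Tightness of Fano's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $n$ samples reveal about a sparse, well-conditioned Gaussian graphical model drawn from an *arbitrary* ensemble. To leading order, the samples act as an optimal lossy code for the model. Their mutual information with it equals a rate–distortion functional, and the Bayes risk equals the slope of that functional. It follows that for *every* family of such models, the best Fano lower bound is the true sample complexity of recovering all but a vanishing fraction of the edges, up to $o(J_{\min}^{-2}\log p)$. Here $p$ is the number of variables and $J_{\min}$ is the weakest edge potential. No symmetry, independence of edges or local separation is assumed, and for walk-summable models the degrees may grow at any rate. The main tool is a dimension-free decomposition of a mixture of centered Gaussians into nearly Gaussian parts.

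## 1. Introduction

Lower bounds for graphical model selection usually follow one recipe. One chooses a collection of models, bounds the information in a single sample by a Kullback–Leibler divergence, and applies Fano's inequality. Upper bounds come from analyzing particular estimators. The two have been compared one class of graphs at a time, and usually only in order of magnitude.

Anandkumar, Tan and Willsky (2011) viewed the problem as source coding. A random graph is the source, the samples are its compressed description, and the estimator is the decoder. They noted a basic difference from Shannon's setting: the sampling distribution dictates the encoder, so only the decoder can be optimized. They proved converses for the Erdős–Rényi ensemble, with and without distortion. They set tight conditions as the goal and proposed other ensembles as future work.

We resolve this problem for recovery with vanishing distortion, for all sparse, well-conditioned ensembles at once. To leading order, nothing is lost by having the encoder fixed. The samples single out the part of the model that an optimal lossy code would keep.

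### 1.1 Summary of Results

Let $\Sigma$ be the random covariance matrix of the model, and let $D(\Sigma\|Q)$ be the divergence between the centered Gaussians with covariances $\Sigma$ and $Q$. Define

$$\Phi(n):=\inf_Q\big\{I(\Sigma;Q)+n\,\mathbb E D(\Sigma\|Q)\big\},\tag{1}$$

where $Q$ ranges over random positive definite matrices jointly distributed with $\Sigma$. This is the Lagrangian form of the ensemble's rate–distortion function. It involves no samples and no posterior distribution.

Our first result is that $I(\Sigma;X^n)=\Phi(n)$ to leading order, with a non-asymptotic error bound that does not involve $p$ (Theorem 1). The Bayes risk is the slope of $\Phi$ (Theorem 2).

Second, we obtain matching necessary and sufficient conditions for model selection. A random graph $G$ can be recovered with vanishing distortion exactly when $\Phi(n)$ reaches its entropy (Theorem 3). For an arbitrary family of models, the minimax sample complexity is

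$$\sup_{\mathcal A}\ \frac{2\log|\mathcal A|}{\log\det\big(\operatorname{avg}_{\mathcal A}\Sigma\big)-\operatorname{avg}_{\mathcal A}\log\det\Sigma}\;+\;o(J_{\min}^{-2}\log p).$$

The supremum is over subfamilies with distinct graphs and non-negligible entropy; Theorem 4 gives the precise statement. The ratio is Fano's bound for $\mathcal A$. Thus a Fano argument is the only obstruction to learning.

Third, we evaluate $\Phi$ for Erdős–Rényi graphs of constant mean degree with arbitrary potentials, and find the optimal edit distance when $n$ is of order $\log p$ (Theorem 6).

### 1.2 Related Work

Fano bounds for model selection were developed by Santhanam and Wainwright (2012) and Wang et al. (2010). Versions with distortion appear in Anandkumar et al. (2011) and Scarlett and Cevher (2016). Misra et al. (2020) and Kelner et al. (2020) give upper bounds that need no condition number, and the latter match the lower bound in order for attractive models. These results concern specific classes.

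For general families, metric entropy determines rates up to constant factors (Birgé, 1983; Yang and Barron, 1999). The easy inequality $I(\Sigma;X^n)\le\Phi(n)$ is a form of the resolvability bound (Barron and Cover, 1991). General reverse inequalities lose constant factors or change the divergence (Haussler and Opper, 1997; Jeon and Van Roy, 2022). Such estimates do not locate a threshold, because the remaining uncertainty $H(G)-I(G;X^n)$ is a difference of two terms of the same order.

The closest results in spirit concern planted subgraphs. Lee et al. (2025) find the limiting error curve for a random copy of a fixed, sufficiently dense graph, and treat arbitrary families up to a constant factor. Hou and Liu (2026) obtain thresholds for hidden weighted sparse graphs. In those models each pair of nodes is observed with independent noise, whereas here all pairwise statistics come from the same $np$ numbers. Han et al. (2023) and Wang and Hu (2026) study Gaussian alignment problems in which the unknowns are permutations. We know of no earlier sharp characterization for arbitrary ensembles of graphical models.

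Our proofs borrow several ideas.

- Minimizing a penalized entropy to obtain a strong data-processing inequality follows Anantharam et al. (2013). Gowers et al. (2025) use a related minimization.
- Deducing Gaussianity from invariance under rotations of the samples is in the spirit of Geng and Nair (2014).
- Austin (2018) decomposes measures into concentrated parts.
- We use the coupling of Marton (1996), an estimate of HWI type (Otto and Villani, 2000), a pinning argument (Montanari, 2008), and tempered posteriors (Zhang, 2006).

**Paper Outline.** Section 2 describes the ensembles. Section 3 states the coding theorem, and Section 4 applies it to model selection. Section 5 treats Erdős–Rényi graphs, and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries and System Model

### 2.1 Gaussian Graphical Models

Write $P_\Sigma=\mathcal N(0,\Sigma)$ on $\mathbb R^p$ and $J=\Sigma^{-1}$. The graph $G$ of the model is the set of pairs $i\ne j$ with $J_{ij}\ne0$. The edit distance between two graphs is $|G\triangle G'|$. A model $J=I-R$ with unit diagonal is *$\alpha$-walk-summable* if $\overline R=(|R_{ij}|)$ has spectral norm at most $\alpha<1$.

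An *ensemble* is any probability distribution for $\Sigma$, and it is known to the estimator. Given $\Sigma$, the samples $X^n=(X_1,\dots,X_n)$ are independent with law $P_\Sigma$. Logarithms are natural.

### 2.2 Sparse Ensembles

Fix constants $\Lambda\ge2$ and $b\ge 1$, and a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$. Two further parameters may depend on $p$ in any way. The first, $m\ge1$, measures the number of edges. The second, $\theta\in(0,1]$, measures their strength.

- **(A1) Bounded spectrum.** $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$ almost surely.
- **(A2) Total strength.** $\|\Sigma-I\|_F^2\le b\,m\theta^2$ almost surely.
- **(A3) Approximate sparsity.** For every $\delta>0$,
$$\mathbb E\sum_{i,j}\min\{(\Sigma-I)_{ij}^2,\ \delta^2\theta^2\}\le\omega(\delta)\,m\theta^2 .$$

Throughout, $C$ denotes a constant depending only on $\Lambda$ and $b$, while $C_\varepsilon$ may also depend on $\varepsilon$ and $\omega$. The following examples are verified in Appendix E.

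**Example 1: Bounded average degree.** Every ensemble with (A1) and $\mathbb E|G|=O(p)$ satisfies (A1)–(A3) with $m=p$ and any constant $\theta$. The graphs may have hubs and short cycles, and the models need not be walk-summable.

**Example 2: Walk-summable models of any degree.** Suppose that every model is $\alpha$-walk-summable for a fixed $\alpha<1$, has at most $m$ edges, and has edge potentials of size $O(\theta)$. If also $\theta\sum_i\deg(i)^2=O(m)$, then (A1)–(A3) hold. This includes maximum degree $\Delta$ with $\theta=O(1/\Delta)$, for any growth of $\Delta$.

## 3. A Source Coding Theorem for Gaussian Samples

**Theorem 1 (Mutual information).** *Assume (A1)–(A3). For every $\varepsilon>0$ and $n\ge0$,*

$$\Phi(n)-\varepsilon\,nm\theta^2-C_\varepsilon m\ \le\ I(\Sigma;X^n)\ \le\ \Phi(n).$$

Let $r(n)$ be the Bayes risk, that is, the least value of $\mathbb E D(\Sigma\|\widehat\Sigma)$ over estimators based on $n$ samples.

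**Theorem 2 (Bayes risk).** *Assume (A1)–(A3). For every $\varepsilon>0$, $n\ge0$ and $t\ge1$,*

$$r(n+2t)-\xi\ \le\ \frac{\Phi(n+t)-\Phi(n)}{t}\ \le\ r(n)+\xi,
\qquad \xi:=\frac{\varepsilon(n+t)m\theta^2+C_\varepsilon m}{t}.$$

**Remarks.**

1. **The scale of model selection.** For $n=O(\theta^{-2}\log p)$, Theorem 1 gives $I(\Sigma;X^n)=\Phi(n)+o(m\log p)$, uniformly over ensembles.

2. **The learning curve.** Suppose that $\Phi(\tau\theta^{-2}\log p)/(m\log p)\to\varphi(\tau)$ for all $\tau>0$. At every $\tau$ where the concave function $\varphi$ is differentiable, $r(\lfloor\tau\theta^{-2}\log p\rfloor)/(m\theta^2)\to\varphi'(\tau)$.

3. **The role of sparsity.** The identity is not a general fact about Bayesian estimation. For a standard normal mean observed once in standard normal noise, the mutual information is $\frac12\log2$ and the analogue of $\Phi(1)$ is $\frac12$. The gap adds up over independent coordinates.

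**Proof Outline.**

1. A little side information makes the predictive law of the next sample nearly Gaussian (Lemma 9). The information in that sample is then the risk of a posterior mean.
2. By sparsity, this posterior mean is essentially a list $W$ of some large entries of $\Sigma$. The list costs only $O(m)$ nats given $\Sigma$, and it adds only $O(m)$ nats to the samples.
3. Conditioning on $W$ therefore barely disturbs the samples, and each still carries information equal to the distortion of $W$ (Lemma 8). Adding the rate of $W$ gives (1).

## 4. Necessary and Sufficient Conditions for Model Selection

To identify edges we need a lower bound on their strength.

- **(A4) Edge potentials.** $J$ has unit diagonal, and $|J_{ij}|\ge\theta$ on every edge.

### 4.1 Random Ensembles

**Theorem 3.** *Assume (A1)–(A4). Fix $\delta,\varepsilon\in(0,1)$, and let $p\to\infty$ with $n=O(\theta^{-2}\log p)$. Put $\Gamma(n):=H(G)-\Phi(n)$. The following hold uniformly over ensembles.*

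*(a) $H(G\mid X^n)=\Gamma(n)+o(m\log p)$.*

*(b) If an estimator based on $n$ samples has $\mathbb E|G\triangle\widehat G|\le\delta m$, then $\Gamma(n)\le2\delta m\log p+1$.*

*(c) If $\Gamma(n)\le\delta m\log p$ and $p$ is large, then some estimator based on at most $n+\varepsilon\theta^{-2}\log p$ samples has $\mathbb E|G\triangle\widehat G|\le C(\delta/\varepsilon)m$.*

### 4.2 Arbitrary Families

Let $\mathcal M$ be any set of models, each satisfying (A1)–(A4). Let $n^*(\varepsilon)$ be the least $n$ for which some estimator, possibly randomized, has $\mathbb E|G\triangle\widehat G|\le\varepsilon m$ under every model in $\mathcal M$.

For a finite $\mathcal A\subset\mathcal M$ whose members have distinct graphs, put

$$D(\mathcal A):=\min_Q\operatorname{avg}_{\mathcal A}D(\Sigma\|Q)
=\tfrac12\Big[\log\det\big(\operatorname{avg}_{\mathcal A}\Sigma\big)-\operatorname{avg}_{\mathcal A}\log\det\Sigma\Big].$$

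With the convention $0/0=0$, the best Fano bound is

$$n_F(\delta):=\sup_{\mathcal A}\frac{(\log|\mathcal A|-\delta m\log p)_+}{D(\mathcal A)} .$$

**Theorem 4 (Fano's bound is tight).** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $p_0$, depending only on $\varepsilon,\Lambda,b,\omega$, such that for all $p\ge p_0$ and every such family $\mathcal M$,*

$$n_F(\varepsilon)\le n^*(\delta)\qquad\text{and}\qquad n^*(\varepsilon)\le n_F(\delta)+\varepsilon\,\theta^{-2}\log p .$$

In units of $\theta^{-2}\log p$, the two quantities therefore agree when first $p\to\infty$ and then the tolerance tends to zero. For weak interactions the answer is purely combinatorial.

**Corollary 5.** *Take any family of graphs with at most $m$ edges and maximum degree at most $\Delta$. Let $J=I-\theta A_G$, where $A_G$ is the adjacency matrix and $\theta\Delta\to0$. Then Theorem 4 applies, and*

$$n_F(\delta)=\frac{4+o(1)}{\theta^2}\,\sup_{\mathcal A}\frac{(\log|\mathcal A|-\delta m\log p)_+}{\bar d(\mathcal A)},$$

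*where $\bar d(\mathcal A)$ is the mean edit distance between two independent uniform members of $\mathcal A$.*

## 5. Implications for Erdős–Rényi Graphs

Let $G$ be an Erdős–Rényi graph with edge probability $c/p$, where $c$ is fixed. Let $\Sigma=\Sigma(G)$ be any model with graph $G$ that satisfies (A1). Write $\rho_{ij}$ for the correlation of coordinates $i$ and $j$, and $I_{ij}=-\frac12\log(1-\rho_{ij}^2)$ for their mutual information.

**Theorem 6.** *Fix $\tau,\varepsilon>0$ and let $n=\lfloor\tau\log p\rfloor$. Then*

$$\Phi(n)=\mathbb E\sum_{e\in G}\min\{\log p,\ nI_e\}+o(p\log p).$$

*Every estimator satisfies*

$$\mathbb E|G\triangle\widehat G|\ \ge\ \mathbb E\,\#\{e\in G: nI_e\le(1-\varepsilon)\log p\}-o(p).$$

*A polynomial-time estimator satisfies*

$$\mathbb E|G\triangle\widehat G|\ \le\ \mathbb E\,\#\{e\in G: nI_e\le(1+\varepsilon)\log p\}+o(p).$$

For fixed $\alpha$, the converses of Anandkumar et al. (2011) are of order $c\log p$ and do not depend on individual edges. Theorem 6 gives the whole tradeoff between samples and distortion. An edge is learned when the information $nI_e$ exceeds the cost $\log p$ of naming it.

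## 6. Conclusion

For sparse, well-conditioned Gaussian models, one rate–distortion functional governs the mutual information, the Bayes risk and the threshold for model selection. Three questions remain open here. The estimators behind Theorems 2–4 need not be efficient. Our error terms do not resolve exact recovery of every edge. Finally, our transportation arguments need (A1), so they do not reach the boundary $\alpha\to1$ of walk-summability.

## Appendix A. Mixtures of Centered Gaussians

### A.1 Basic Facts

Put $\mathcal E:=m\theta^2$, so that $\mathcal E\le m$. Let $\mathcal S$ be the set of symmetric matrices obeying the bounds in (A1). Let $\mathcal S_*\subset\mathcal S$ consist of those that also obey the bound in (A2). Both sets are compact and convex, and $\mathcal S$ is closed under inversion. This appendix uses only that $\Sigma\in\mathcal S_*$.

For $\Sigma,Q\in\mathcal S$, the eigenvalues $\lambda_i$ of $Q^{-1}\Sigma$ lie in $[\Lambda^{-2},\Lambda^2]$. Hence, up to factors depending on $\Lambda$,

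$$D(\Sigma\|Q)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\ \asymp\ \|\Sigma-Q\|_F^2\ \asymp\ \|\Sigma^{-1}-Q^{-1}\|_F^2.\tag{2}$$

The letter $X$ always denotes a *fresh* sample: its law given $\Sigma$ and any side information is $P_\Sigma$. For side information $Z$, put $\Sigma_Z=\mathbb E[\Sigma\mid Z]$ and $\nu_Z=\operatorname{law}(X\mid Z)$. If $Q$ is a function of $Z$, expanding the divergences gives

$$\begin{aligned}\mathbb E D(\Sigma\|Q)&=I(\Sigma;X\mid Z)+\mathbb E\,\mathrm{KL}(\nu_Z\|P_Q)\\&=\mathbb E D(\Sigma\|\Sigma_Z)+\mathbb E D(\Sigma_Z\|Q).\end{aligned}\tag{3}$$

So $\Sigma_Z$ is the optimal estimator, and taking $Q=I$ shows that $I(\Sigma;X\mid Z)\le C\mathcal E$. Since $I(\Sigma;X\mid Z)=h(X\mid Z)-h(X\mid\Sigma)$, enlarging $Z$ cannot increase this quantity.

We use the Donsker–Varadhan inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$. We also use the inequality of Talagrand (1996) for the quadratic Wasserstein distance $W_2$: for every law $P'$ and every $\Sigma\preceq\Lambda I$,

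$$W_2^2(P',P_\Sigma)\le2\Lambda\,\mathrm{KL}(P'\|P_\Sigma).\tag{4}$$

### A.2 Continuity Estimates

**Lemma 7.** *Let $\nu$ be a mixture of laws $P_\Sigma$ with $\Sigma\in\mathcal S_*$, and let $g=\log(d\nu/dP_I)$. Let $Y,Y'$ be random vectors with $\mathrm{KL}(\operatorname{law}Y\|\nu)\le\kappa$ and $\mathbb E|Y-Y'|^2\le w$. Then*

$$\mathbb E g(Y)\le\mathbb E g(Y')+C\sqrt{(\mathcal E+\kappa)w}+Cw .$$

*Proof.* The function $e^{g(y)+\Lambda|y|^2/2}$ is a positive combination of the log-convex functions $\exp(\frac12y^T(I-J+\Lambda I)y)$. It is therefore log-convex, which gives

$$g(y)\le g(y')+|\nabla g(y)|\,|y-y'|+\tfrac\Lambda2|y-y'|^2 .$$

By Cauchy–Schwarz, it suffices to show that $\mathbb E|\nabla g(Y)|^2\le C(\mathcal E+\kappa)$.

We have $\nabla g(y)=\mathbb E[(I-J)X\mid X=y]$. Given $\Sigma$, the variable $|(I-J)X|^2$ is a nonnegative quadratic form in standard Gaussians. Its matrix has norm at most $\Lambda^3$ and trace at most $\Lambda^3b\mathcal E$. With $a=1/(4\Lambda^3)$, Jensen's inequality gives

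$$\mathbb E_\nu e^{a|\nabla g|^2}\le\mathbb E e^{a|(I-J)X|^2}\le e^{C\mathcal E}.$$

The Donsker–Varadhan inequality now gives the required bound. ∎

**Lemma 8 (Almost fresh samples).** *For jointly distributed $(\Sigma,Z,Y)$, let $\kappa=\mathbb E\,\mathrm{KL}(\operatorname{law}(Y\mid\Sigma,Z)\|P_\Sigma)$. Then*

$$I(\Sigma;Y\mid Z)\ge I(\Sigma;X\mid Z)-C\sqrt{\mathcal E\kappa}-C\kappa .$$

*Proof.* Put $g_\Sigma=\log(dP_\Sigma/dP_I)$ and $g_Z=\log(d\nu_Z/dP_I)$. For each fixed $y$, we have $\mathbb E[e^{g_\Sigma(y)-g_Z(y)}\mid Z]=1$. Donsker–Varadhan therefore gives

$$I(\Sigma;Y\mid Z)\ge\mathbb E[g_\Sigma(Y)-g_Z(Y)].$$

With $X$ in place of $Y$, this is an equality.

By (4), we can couple $X$ and $Y$ given $(\Sigma,Z)$ so that $\mathbb E|X-Y|^2\le2\Lambda\kappa$. By convexity, $\mathbb E\,\mathrm{KL}(\operatorname{law}(Y\mid Z)\|\nu_Z)\le\kappa$.

Apply Lemma 7 given $(\Sigma,Z)$ to the law $P_\Sigma$ and the pair $(X,Y)$. Apply it again, given $Z$, to the law $\nu_Z$ and the pair $(Y,X)$. After averaging and Cauchy–Schwarz, both $\mathbb E[g_\Sigma(X)-g_\Sigma(Y)]$ and $\mathbb E[g_Z(Y)-g_Z(X)]$ are at most $C\sqrt{\mathcal E\kappa}+C\kappa$. ∎

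### A.3 Decomposition into Nearly Gaussian Parts

**Lemma 9.** *For every $Z$ and $\varepsilon>0$, there is a random variable $U$, generated from $(\Sigma,Z)$, such that*

$$I(\Sigma;U\mid Z)\le C_\varepsilon\mathcal E\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}\big(\nu_{Z,U}\,\|\,P_{\Sigma_{Z,U}}\big)\le\varepsilon\mathcal E .$$

*In particular, by (3), $\ \mathbb E D(\Sigma\|\Sigma_{Z,U})\le I(\Sigma;X\mid Z)+\varepsilon\mathcal E$.*

*Proof.* Fix an integer $k\ge2$ and put $K=k^3$. Let $\zeta>0$. We write $o_\zeta(1)$ for a quantity that tends to zero with $\zeta$ when $p,\mathcal E,k$ are fixed, uniformly in the auxiliary variables.

*Step 1: strong data processing.* Consider the functional

$$\Psi(U)=I(\Sigma;U\mid Z)+K\,I(\Sigma;X\mid Z,U).$$

Choose $U$ whose value is within $\zeta$ of the infimum and is no larger than the value of a constant. Then $I(\Sigma;U\mid Z)\le CK\mathcal E$. Write $Z'=(Z,U)$.

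For any $V$ jointly distributed with $(\Sigma,Z')$, the chain rule gives

$$\Psi(U,V)-\Psi(U)=I(V;\Sigma\mid Z')-K\,I(V;X\mid Z').$$

The left side is at least $-\zeta$. Hence

$$I(V;X\mid Z')\le\frac{I(V;\Sigma\mid Z')+\zeta}{K}.\tag{5}$$

*Step 2: a transportation inequality for the mixture.* We claim that for every such $V$,

$$\mathbb E\,W_2^2(\nu_{Z',V},\nu_{Z'})\le C\,I(V;X\mid Z')+o_\zeta(1).\tag{6}$$

Run the following Markov chain given $Z'$, starting from $Y_0=X$. Draw $\Sigma_{j+1}$ from the posterior law of $\Sigma$ given $Z'$ and $X=Y_j$. Then draw $Y_{j+1}$ from $P_{\Sigma_{j+1}}$. Both $(Z',\Sigma_{j+1},Y_j)$ and $(Z',\Sigma_{j+1},Y_{j+1})$ have the law of $(Z',\Sigma,X)$.

Put $i_j=I(V;Y_j\mid Z')$. Since $V$ and $\Sigma_{j+1}$ are independent given $(Z',Y_j)$,

$$i_j=I(V;\Sigma_{j+1}\mid Z')+I(V;Y_j\mid Z',\Sigma_{j+1}).\tag{7}$$

Apply (5) to the joint law of $(V,\Sigma_{j+1},Z')$. By (7), this gives $i_{j+1}\le(i_j+\zeta)/K$. Hence $i_j\le K^{-j}i_0+\zeta$.

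The last term in (7) is the expected divergence of $\operatorname{law}(Y_j\mid Z',V,\Sigma_{j+1})$ from $P_{\Sigma_{j+1}}$. The latter is the law of $Y_{j+1}$ under the same conditioning. Let $\mu_j=\operatorname{law}(Y_j\mid Z',V)$. Using (4) and averaging the couplings over $\Sigma_{j+1}$, we get

$$\mathbb E\,W_2^2(\mu_j,\mu_{j+1})\le2\Lambda i_j .$$

Since $i_0\le C\mathcal E$, there is $\ell=O(\log(1/\zeta))$ with $i_\ell\le2\zeta$. By the triangle inequality,

$$\big(\mathbb E\,W_2^2(\mu_0,\mu_\ell)\big)^{1/2}\le\sum_{j<\ell}\sqrt{2\Lambda(K^{-j}i_0+\zeta)}\le C\sqrt{i_0}+o_\zeta(1).$$

By Pinsker's inequality, $\mu_\ell$ and $\nu_{Z'}$ can be coupled so that the two vectors differ with overall probability at most $\sqrt\zeta$. Each vector has fourth moment at most $Cp^2$. Thus $\mathbb E\,W_2^2(\mu_\ell,\nu_{Z'})\le Cp\,\zeta^{1/4}$. As $\mu_0=\nu_{Z',V}$, this proves (6).

*Step 3: comparison with a Gaussian.* Let $X_1,\dots,X_k$ be fresh samples from the same $\Sigma$. Then $I(X^{l-1};\Sigma\mid Z')\le Ck\mathcal E$ for $l\le k$. Taking $V=X^{l-1}$ in (5) and (6) gives

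$$\mathbb E\,W_2^2(\nu_{Z',X^{l-1}},\nu_{Z'})\le Ck\mathcal E/K+o_\zeta(1).$$

Generate $X_l'$ from $(Z',X^l)$ by the corresponding optimal coupling, with new randomness for each $l$. Given $Z'$, $X^{l-1}$ and the earlier primed vectors, $X'_l$ has law $\nu_{Z'}$. So the primed vectors are i.i.d. given $Z'$.

Put $S=k^{-1/2}\sum_lX_l$ and $S'=k^{-1/2}\sum_lX'_l$. Then

$$\mathbb E|S-S'|^2\le\sum_l\mathbb E|X_l-X_l'|^2\le C\mathcal E/k+o_\zeta(1).$$

Given $(\Sigma,Z')$, the vector $S$ has law $P_\Sigma$. Hence its law given $Z'$ is $\nu_{Z'}$.

The law of $S'$ given $Z'$ is a mixture of centered Gaussians with covariance $k^{-1}\sum_l\Sigma'_l$, where the $\Sigma'_l$ are independent draws from the posterior given $Z'$. By (A2), this average has mean squared Frobenius distance at most $b\mathcal E/k$ from $\Sigma_{Z'}$. Using (2) and (4), and taking $\zeta$ small, we conclude that

$$\mathbb E\,W_2^2(\nu_{Z'},P_{\Sigma_{Z'}})\le C\mathcal E/k.\tag{8}$$

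*Step 4: from transport to divergence.* Given $Z'$, couple $Y\sim\nu_{Z'}$ and $Y'\sim P_{\Sigma_{Z'}}$ optimally. Let $g$ and $\bar g$ be the log-densities of these two laws with respect to $P_I$.

The function $\bar g$ is quadratic, and the two laws have the same first and second moments. Therefore $\mathbb E\bar g(Y)=\mathbb E\bar g(Y')\ge\mathbb E g(Y')$. By Lemma 7 with $\kappa=0$ and by (8),

$$\mathbb E\,\mathrm{KL}(\nu_{Z'}\|P_{\Sigma_{Z'}})=\mathbb E[g(Y)-\bar g(Y)]\le\mathbb E[g(Y)-g(Y')]\le C\mathcal E/\sqrt k .$$

Choose $k$ large enough that the right side is at most $\varepsilon\mathcal E$. ∎

## Appendix B. Proof of the Coding Theorem

### B.1 Proof of Theorem 1

For the upper bound, take any $Q$ and realize it independently of $X^n$ given $\Sigma$. Then

$$I(\Sigma;X^n)\le I(\Sigma;Q)+I(\Sigma;X^n\mid Q)\le I(\Sigma;Q)+n\,\mathbb E D(\Sigma\|Q).$$

For the lower bound, it suffices to obtain the error $C\varepsilon n\mathcal E+C_\varepsilon m$ for $\varepsilon\in(0,1)$.

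*Step 1: rounding.* Choose $\delta$ with $\omega(\delta)\le\varepsilon$. Let $A$ be $\Sigma-I$ with each entry rounded toward zero to a multiple of $\delta\theta$. By (A3), $\mathbb E\|\Sigma-I-A\|_F^2\le\varepsilon\mathcal E$.

By (A2), the absolute values of the entries of the integer matrix $A/(\delta\theta)$ sum to at most $s:=bm/\delta^2$. In particular, $A$ has at most $s$ nonzero entries.

*Step 2: revealing the plausible entries.* Put $Z_0=X^n$ and $T=\lceil1/\varepsilon\rceil$. For $0\le t<T$, define

$$L_t=\{(i,j):\ \mathbb P(A_{ij}\ne0\mid Z_t)\ge\varepsilon\}.$$

Then $|L_t|\le s/\varepsilon$. Let $W_t$ be the matrix that equals $A$ on $L_t$ and zero elsewhere. Let $U_t$ be given by Lemma 9 for the side information $(Z_t,W_t)$, and put $Z_{t+1}=(Z_t,W_t,U_t)$.

There are at most $3^N2^s$ integer vectors $z$ of length $N$ with $\|z\|_1\le s$, because $\sum_z2^{-\|z\|_1}=3^N$. So $H(W_t\mid Z_t)\le Cs/\varepsilon$. Summing over the rounds gives $I(\Sigma;Z_T\mid X^n)\le C_\varepsilon m$.

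Given $\Sigma$, the matrix $W_t$ is specified by a subset of the nonzero entries of $A$. Thus, for every $t<T$,

$$I(\Sigma;W_t\mid X^n)\le C_\varepsilon m\qquad\text{and}\qquad H(W_t\mid\Sigma)\le s.\tag{9}$$

*Step 3: one list captures the posterior mean.* The martingale $M_t=\mathbb E[A\mid Z_t]$ satisfies $\|M_t\|_F^2\le b\mathcal E$. Its increments are orthogonal, so some $t<T$ has

$$\mathbb E\|M_{t+1}-M_t\|_F^2\le\varepsilon b\mathcal E .$$

Fix this $t$ and write $W=W_t$.

On $L_t$ we have $M_{t+1}=W$. Off $L_t$ we have $W=0$, and Cauchy–Schwarz gives $(M_t)_{ij}^2\le\varepsilon\,\mathbb E[A_{ij}^2\mid Z_t]$. Hence $\mathbb E\|M_{t+1}-W\|_F^2\le4\varepsilon b\mathcal E$. Together with Step 1, this yields

$$\mathbb E\|\Sigma_{Z_{t+1}}-I-W\|_F^2\le C\varepsilon\mathcal E .$$

Let $Q$ be the Frobenius projection of $I+W$ onto $\mathcal S_*$. It is a function of $W$ alone. Since $\Sigma_{Z_{t+1}}\in\mathcal S_*$, the projection does not increase the distance to $\Sigma_{Z_{t+1}}$. By (2), (3) and Lemma 9,

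$$\mathbb E D(\Sigma\|Q)\le\mathbb E D(\Sigma\|\Sigma_{Z_{t+1}})+C\varepsilon\mathcal E\le I(\Sigma;X\mid Z_t,W)+C\varepsilon\mathcal E.\tag{10}$$

*Step 4: counting the information.* By the chain rule and (9),

$$\begin{aligned}I(\Sigma;X^n)&=I(\Sigma;W)+I(\Sigma;X^n\mid W)-I(\Sigma;W\mid X^n)\\&\ge I(\Sigma;Q)+\sum_{l=1}^nI(\Sigma;X_l\mid X^{l-1},W)-C_\varepsilon m.\end{aligned}\tag{11}$$

Conditioning on $W$ changes the law of $X_l$ by the amount

$$\kappa_l:=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X_l\mid\Sigma,X^{l-1},W)\,\|\,P_\Sigma\big)=I(X_l;W\mid\Sigma,X^{l-1}).$$

By (9), $\sum_l\kappa_l=I(X^n;W\mid\Sigma)\le s$.

Since $Z_t$ contains $X^{l-1}$, we have $I(\Sigma;X\mid X^{l-1},W)\ge I(\Sigma;X\mid Z_t,W)$. Lemma 8 and (10) therefore give

$$I(\Sigma;X_l\mid X^{l-1},W)\ge\mathbb E D(\Sigma\|Q)-C\varepsilon\mathcal E-C\sqrt{\mathcal E\kappa_l}-C\kappa_l .$$

Use $\sqrt{\mathcal E\kappa_l}\le\varepsilon\mathcal E+\kappa_l/\varepsilon$ and substitute into (11). We obtain

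$$I(\Sigma;X^n)\ge I(\Sigma;Q)+n\,\mathbb E D(\Sigma\|Q)-C\varepsilon n\mathcal E-C_\varepsilon m .$$

The first two terms on the right sum to at least $\Phi(n)$. ∎

### B.2 Proof of Theorem 2

Put $a_j=I(\Sigma;X_{j+1}\mid X^j)$. This sequence is nonincreasing, and $a_j\le r(j)\le C\mathcal E$ by (3). By Theorem 1, the difference quotient of $\Phi$ is within $\xi$ of the average of $a_n,\dots,a_{n+t-1}$. This proves the second inequality.

For the first inequality, after rescaling $\varepsilon$, it suffices to show that for small $\varepsilon$,

$$r(n+2t)\le a_{n+t}+C\varepsilon\mathcal E+C_\varepsilon\mathcal E/t.\tag{12}$$

Apply Lemma 9 with $Z=X^{n+t}$, and put $\bar\Sigma=\Sigma_{Z,U}$. We will replace the side information $U$ by the $t$ remaining samples $Y_1,\dots,Y_t$.

Let $\Pi=\operatorname{law}(\bar\Sigma\mid Z)$ and $\pi_0=\operatorname{law}(\bar\Sigma\mid Z,\Sigma)$. Then $\mathbb E\,\mathrm{KL}(\pi_0\|\Pi)\le C_\varepsilon\mathcal E$. Define

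$$\mathcal L(Q)=\sum_{l=1}^t\log\frac{dP_\Sigma}{dP_Q}(Y_l),\qquad\pi(dQ)\propto e^{-\varepsilon\mathcal L(Q)}\,\Pi(dQ).$$

The factor involving $\Sigma$ cancels on normalization, so a draw $\widehat\Sigma\sim\pi$ is an estimator. By the Gibbs variational principle, $\pi$ minimizes $\mathrm{KL}(\cdot\|\Pi)+\varepsilon\int\mathcal L$. Comparing with $\pi_0$ gives

$$\mathbb E\Big[\mathrm{KL}(\pi\|\Pi)+\varepsilon\!\int\!\mathcal L\,d\pi\Big]\le C_\varepsilon\mathcal E+\varepsilon t\,(a_{n+t}+\varepsilon\mathcal E).\tag{13}$$

For fixed $\Sigma,Q\in\mathcal S$, with $\lambda_i$ as in (2), a Gaussian integral gives

$$-\frac1t\log\mathbb E e^{-\varepsilon\mathcal L(Q)}=\tfrac12\sum_i\big[\log(1+\varepsilon(\lambda_i-1))-\varepsilon\log\lambda_i\big]\ge\varepsilon(1-C\varepsilon)D(\Sigma\|Q).$$

The last step uses $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. Consequently,

$$\mathbb E\int\exp\big\{t\varepsilon(1-C\varepsilon)D(\Sigma\|Q)-\varepsilon\mathcal L(Q)\big\}\,\Pi(dQ)\le1 .$$

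By the Donsker–Varadhan and Jensen inequalities, $t\varepsilon(1-C\varepsilon)\,\mathbb E D(\Sigma\|\widehat\Sigma)$ is at most the left side of (13). This proves (12). ∎

## Appendix C. Conditions for Model Selection

We need two elementary bounds. First, suppose that $S$ is a random subset of a list $L$ determined by $Z$. For every $\lambda\ge1$,

$$H(S\mid Z)\le\mathbb E|S|\log\lambda+\mathbb E|L|/\lambda.\tag{14}$$

This is the Gibbs inequality together with $\sum_{S\subset L}\lambda^{-|S|}\le e^{|L|/\lambda}$.

Second, for $Q\in\mathcal S$, let $G_Q$ consist of the pairs $i\neq j$ with $|(Q^{-1})_{ij}|>\theta/2$. By (A4) and (2),

$$|G\triangle G_Q|\le C\theta^{-2}D(\Sigma\|Q).\tag{15}$$

Taking $Q=I$ shows that $|G|\le Cm$.

### C.1 Proof of Theorem 3

Round the off-diagonal entries of $J$ toward zero to multiples of $\theta/\log p$. Project the result onto $\mathcal S$, and call its inverse $Q$. By (2), $D(\Sigma\|Q)\le C\mathcal E/\log^2p$.

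By (A2) and (A4), $\sum_{e\in G}|J_e|\le\theta^{-1}\sum_{e\in G}J_e^2\le Cm\theta$. Given $G$, the rounded matrix is thus described by at most $Cm$ integers whose absolute values sum to at most $Cm\log p$. Hence $H(Q\mid G)=O(m\log\log p)$.

It follows that for every $n'=O(\theta^{-2}\log p)$,

$$\Phi(n')\le H(G)+o(m\log p)\qquad\text{and}\qquad I(\Sigma;X^{n'}\mid G)=o(m\log p).\tag{16}$$

(a) We have $I(G;X^n)=I(\Sigma;X^n)-I(\Sigma;X^n\mid G)$. Now use Theorem 1 and (16).

(b) Since $I(G;X^n)\le\Phi(n)$, we have $\Gamma(n)\le H(G\mid X^n)\le H(G\triangle\widehat G)$. Apply (14) to the list of all pairs, with $\lambda=p^2$.

(c) Put $t=\lfloor\frac\varepsilon2\theta^{-2}\log p\rfloor$. By (16) and the hypothesis,

$$\Phi(n+t)-\Phi(n)\le(\delta+o(1))\,m\log p .$$

Theorem 2, applied with a sufficiently small tolerance, gives $r(n+2t)\le6(\delta/\varepsilon)\mathcal E$ for large $p$. Take $\widehat G=G_Q$, where $Q$ is now the posterior mean, and use (15). ∎

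### C.2 Proof of Theorem 4

Take $\delta=c_0\varepsilon^2$ for a small constant $c_0$.

For the first inequality, put the uniform distribution on $\mathcal A$ and let $n=n^*(\delta)$. A constant $Q$ in (1) gives $\Phi(n)\le nD(\mathcal A)$. The proof of Theorem 3(b) holds for every $n$, so

$$\log|\mathcal A|-nD(\mathcal A)\le2\delta m\log p+1\le\varepsilon m\log p .$$

Hence $n_F(\varepsilon)\le n$.

For the second inequality, apply (14) and (15) with $Q=\operatorname{avg}_{\mathcal A}\Sigma$. They give

$$\log|\mathcal A|\le C\theta^{-2}D(\mathcal A)\log p+1 .$$

So $n:=\lceil n_F(\delta)\rceil$ is at most $C\theta^{-2}\log p$ for large $p$.

Consider any finitely supported ensemble on $\mathcal M$, and fix a positive definite $Q$. For each graph in its support, choose a model in the support that has this graph and minimizes $D(\Sigma\|Q)$. List the minima as $d_1\le\dots\le d_N$. Since $|G|\le Cm$, we have $\log N\le Cm\log p$.

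The first $k$ chosen models form a subfamily $\mathcal A$ with $D(\mathcal A)\le d_k$. The definition of $n_F$ gives $nd_k\ge\log k-\delta m\log p$. For large $p$, therefore,

$$\sum_{k\le N}e^{-nd_k}\le e^{\delta m\log p}(1+\log N)\le e^{2\delta m\log p}.$$

Now let $Q$ be random. The Gibbs inequality, applied given $Q$, yields

$$H(G\mid Q)\le n\,\mathbb E D(\Sigma\|Q)+2\delta m\log p .$$

Since $I(\Sigma;Q)\ge H(G)-H(G\mid Q)$, we get $\Gamma(n)\le2\delta m\log p$.

Apply Theorem 3(c) with $2\delta$ and $\varepsilon/2$. With at most $n_F(\delta)+\varepsilon\theta^{-2}\log p$ samples, the expected edit distance under this ensemble is at most $C\delta m/\varepsilon\le\varepsilon m$. The sample size and $p_0$ do not depend on the ensemble.

There are finitely many graphs, and all sample laws have Lebesgue densities. The randomized estimators thus form a weak-* compact convex subset of a finite power of $L^\infty$, and each risk is affine and continuous on this set. By the minimax theorem (Sion, 1958), the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported ensembles. It is therefore at most $\varepsilon m$. ∎

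### C.3 Proof of Corollary 5

The models fall under Example 2, and $\|\Sigma-I\|\to0$ uniformly. Let $\Sigma,\Sigma'$ be independent uniform members of $\mathcal A$. Expand (2) to second order and use $\Sigma-\Sigma'=\Sigma(J'-J)\Sigma'$. Uniformly in $\mathcal A$,

$$D(\mathcal A)\sim\tfrac14\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2=\tfrac18\mathbb E\|\Sigma-\Sigma'\|_F^2\sim\tfrac18\mathbb E\|J-J'\|_F^2=\tfrac14\theta^2\bar d(\mathcal A).\qquad∎$$

## Appendix D. Erdős–Rényi Graphs

Constants in this appendix may also depend on $c$ and $\tau$. Of Theorem 1, only the upper bound is needed here.

### D.1 Local Structure

Call a vertex $u$ *good* if its ball $B$ of radius $R_p$ induces a tree. If $R_p\to\infty$ slowly enough, the expected number of vertices that are not good is $o(p)$.

Approximating $1/x$ by polynomials on $[\Lambda^{-1},\Lambda]$, as in Demko et al. (1984), gives two facts. First, $|\rho_{ij}|$ decays exponentially in the graph distance. Second, the entries of $\Sigma$ and $(J_{BB})^{-1}$ differ by $o(1)$ at bounded distance from $u$.

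For good $u$, the matrix $(J_{BB})^{-1}$ is a tree model. Hence, at bounded distance from $u$,

$$\rho_{ij}=\prod_{e\in\operatorname{path}(i,j)}\rho_e+o(1).\tag{17}$$

The correlation matrix $\Xi$ of $\Sigma$ has spectrum in $\mathcal I=[\Lambda^{-2},\Lambda^2]$. So $|\rho_{ij}|\le\rho_*:=1-\Lambda^{-2}$ for $i\neq j$, and each vertex belongs to at most $C/\delta^2$ pairs with $|\rho_{ij}|>\delta$.

### D.2 Upper Bound on $\Phi$

Fix $\Delta$, and let $G_\Delta$ consist of the edges whose endpoints both have degree at most $\Delta$. For edge weights $x$, define the symmetric matrix $K(x)$ by

$$K_{uv}=-\frac{x_{uv}}{1-x_{uv}^2}\quad(u\ne v),\qquad K_{uu}=1+\sum_v\frac{x_{uv}^2}{1-x_{uv}^2}.$$

On a tree, $K(x)^{-1}$ is the correlation matrix whose entries are the products of $x$ along paths. Let $\chi$ be the projection of $\mathbb R$ onto $\mathcal I$, and put $Q(x)=\chi(K(x))^{-1}$.

We use only weights $x_e=s_e\rho_e$, where $s_e\in[0,1]$ and $s_e=0$ off $G_\Delta$. For these weights, $\|K(x)\|$ is bounded in terms of $\Delta$ and $\Lambda$.

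Fix a good vertex $u$. Take the correlation matrix of $(J_{BB})^{-1}$ and multiply it entrywise by the correlation matrix of path products of $s$. By the Schur product theorem, the spectrum stays in $\mathcal I$. The inverse $K^B$ of the product agrees with $K(x)$ up to $o(1)$ at bounded distance from $u$.

It follows that $f(K(x))_{uv}=f(K^B)_{uv}+o(1)$ when $v$ equals or neighbors $u$, uniformly in $s$. This holds for polynomials $f$, and then for continuous $f$ by uniform approximation. In particular:

- $Q(x)_{uu}=1+o(1)$, and $Q(x)_{uv}=x_{uv}+o(1)$ for neighbors $v$;
- row $u$ of $K(x)$ has norm at most $\Lambda^2+o(1)$.

Summing over $u$ also shows that $\operatorname{tr}f(K(x))=o(p)$ whenever $f$ vanishes on $\mathcal I$. Here and below, errors of size $o(p)$ are in expected absolute value.

Let $\psi$ be the antiderivative of $1/\chi$ that equals $\log$ on $\mathcal I$. Then

$$\frac{d}{dt}\operatorname{tr}\psi(K(tx))=\operatorname{tr}\Big(Q(tx)\frac d{dt}K(tx)\Big)=\sum_e\frac{2tx_e^2}{1-t^2x_e^2}+o(p).$$

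Integrate over $t\in[0,1]$, and note that $\psi-\log\chi$ vanishes on $\mathcal I$. We obtain the Bethe formula

$$\log\det Q(x)=\sum_e\log(1-x_e^2)+o(p).\tag{18}$$

Write $\eta_\Delta$ for a quantity that tends to zero as $\Delta\to\infty$. First take $x=\rho\mathbf 1_{G_\Delta}$. The rows of $K(x)$ and $\Xi^{-1}$ agree up to $o(1)$ at each good vertex all of whose edges lie in $G_\Delta$. The other good vertices have bounded row norms and expected number $\eta_\Delta p$. Hence $\mathbb E\|K(x)-\Xi^{-1}\|_F^2\le(\eta_\Delta+o(1))p$.

Applying $\chi$ does not increase Frobenius distances. So (18) gives

$$\mathbb E\Big|\log\det\Xi+2\sum_{e\in G}I_e\Big|\le(\eta_\Delta+o(1))p.\tag{19}$$

Next take $x=\rho\mathbf 1_F$, where $F=\{e\in G_\Delta:nI_e>\log p\}$. Direct substitution gives $\operatorname{tr}(K(x)\Xi)=p$. Also $\|Q(x)^{-1}-K(x)\|_F^2=o(p)$, because $(\chi(y)-y)^2$ vanishes on $\mathcal I$. With (18) and (19), this yields

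$$\mathbb E D(\Xi\|Q(x))\le\mathbb E\sum_{e\in G\setminus F}I_e+(\eta_\Delta+o(1))p .$$

By (14) with $\lambda=p$, describing $F$ costs at most $\mathbb E|F|\log p+p$ nats. Describing the correlations on $F$ and all the variances to precision $1/\log p$ costs $O(p\log\log p)$ more. This rounding changes the divergence by $o(p)$.

In (1), use the rounded version of $Q(x)$, rescaled by the rounded standard deviations. Letting $\Delta\to\infty$ gives

$$\Phi(n)\le\mathbb E\sum_{e\in G}\min\{\log p,nI_e\}+o(p\log p).\tag{20}$$

### D.3 Proof of Theorem 6

Let $\hat\rho_{ij}$ be the uncentered sample correlation. Put $\hat I_{ij}=-\frac12\log(1-\hat\rho_{ij}^2)$ and $L(a)=\{ij:\hat I_{ij}\ge a\}$.

If $\rho_{ij}=0$, then $1-\hat\rho_{ij}^2$ has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Hence $\mathbb P(\hat I_{ij}\ge a)\le e^{-(n-1)a}$.

If $|\rho_{ij}|\le\delta\le\frac12$, the density of one standardized pair is at most $e^{2\delta}$ times that of $\mathcal N(0,(1+|\rho_{ij}|)I_2)$. Since $\hat\rho_{ij}$ is scale invariant,

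$$\mathbb E\,\#\{ij\in L(a):|\rho_{ij}|\le\delta\}\le p^2e^{2n\delta-(n-1)a}.\tag{21}$$

Taking $\delta=1/\log p$ gives $\mathbb E|L(a)|\le p^{1+o(1)}\max\{1,pe^{-na}\}$ for bounded $a$.

*The value of $\Phi$ and the converse.* We may assume $\mathbb E|\widehat G|\le2\mathbb E|G|$, since otherwise the converse is immediate. Given $X^n$ and $\widehat G$, the set $G\cap\widehat G$ then costs $O(p)$ nats.

Fix a finite grid in $[0,-\frac12\log(1-\rho_*^2)]$ that contains both endpoints. Assign each edge $e\in G\setminus\widehat G$ to the list $L(a)$ with the largest grid value $a\le\hat I_e$. Encode each list's share by (14), with $\lambda=\max\{1,\mathbb E|L(a)|/p\}$.

Uniformly over edges, $\hat I_e-I_e\to0$ in probability. Refining the grid therefore gives

$$H(G\mid X^n)\le\mathbb E\sum_{e\in G\setminus\widehat G}(\log p-nI_e)_++o(p\log p).\tag{22}$$

We also have $H(G)=\mathbb E|G|\log p+O(p)$ and $H(G\mid X^n)\ge H(G)-\Phi(n)$. Taking $\widehat G=\emptyset$ in (22) shows that (20) is an equality.

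For general $\widehat G$, (20) and (22) give

$$\mathbb E\sum_{e\in G\cap\widehat G}(\log p-nI_e)_+=o(p\log p).$$

So in expectation, $\widehat G$ contains only $o(p)$ true edges with $nI_e\le(1-\varepsilon)\log p$.

*The estimator.* Put $a=(1+\varepsilon/2)(\log p)/n$. Start from $L(a)$, and delete each pair $ij$ for which some other vertex $k$ has $\min\{\hat I_{ik},\hat I_{kj}\}>\hat I_{ij}$. This is the pruning rule of Margolin et al. (2006).

Choose a small constant $\delta$. By (21), the list contains $o(p)$ pairs with $|\rho_{ij}|\le\delta$, in expectation. Each vertex belongs to $O(1)$ pairs with $|\rho_{ij}|>\delta$, and these pairs lie at bounded distance.

After discarding $o(p)$ pairs in expectation, we may therefore assume the following for each listed pair $ij$. The vertex $i$ is good, all listed pairs at $i$ have $|\rho|>\delta$, and all correlations among $i$ and the vertices $k$ with $|\rho_{ik}|>\delta$ are estimated to within $o(1)$.

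If $ij$ is not an edge, take an interior vertex $k$ of the path joining $i$ and $j$. By (17), both $|\rho_{ik}|$ and $|\rho_{kj}|$ are at least $|\rho_{ij}|/\rho_*-o(1)$. So $ij$ is deleted.

If $ij$ is an edge, any vertex $k$ that could cause its deletion has $ik\in L(a)$. One of the paths from $k$ to $i$ and from $k$ to $j$ contains $ij$ and at least one further edge. By (17), the corresponding correlation has absolute value at most $\rho_*|\rho_{ij}|+o(1)$. So $ij$ is kept.

Finally, each edge with $nI_e>(1+\varepsilon)\log p$ is listed with probability $1-o(1)$. ∎

## Appendix E. Verification of the Examples

**Example 1.** Condition (A2) follows from (A1). For (A3), fix $\Delta\ge2$. Let $J'$ be $J$ with the off-diagonal entries removed at all vertices of degree above $\Delta$.

The matrix $J'$ is a direct sum of principal submatrices of $J$, so $J'\in\mathcal S$. At most $2|G|/\Delta$ vertices have degree above $\Delta$, and each row of $J$ has norm at most $\Lambda$. Hence $\|\Sigma-J'^{-1}\|_F^2\le C|G|/\Delta$.

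Let $f$ be a polynomial of degree $k$ that is within $\eta$ of $1/x$ on $[\Lambda^{-1},\Lambda]$. Then $f(J')$ is supported on at most $\Delta^{k+1}p$ positions, including the diagonal. Therefore

$$\sum_{i,j}\min\{(\Sigma-I)_{ij}^2,\delta^2\}\le\delta^2\Delta^{k+1}p+C|G|/\Delta+2\eta^2p .$$

Take expectations. Choose $\Delta$ large and $\eta$ small, and then let $\delta\to0$.

**Example 2.** Walk-summability gives (A1). Since $\Sigma-I=\Sigma R$, we have $\|\Sigma-I\|_F^2=O(m\theta^2)$, which is (A2). The walk-sum expansion gives

$$\sum_{i,j}|(\Sigma-I)_{ij}|\le\sum_{k\ge1}\mathbf 1^T\overline R^{\,k}\mathbf 1\le\mathbf 1^T\overline R\mathbf 1+\frac{|\overline R\mathbf 1|^2}{1-\alpha}=O\Big(m\theta+\theta^2\sum_i\deg(i)^2\Big)=O(m\theta).$$

As $\min\{x^2,\delta^2\theta^2\}\le\delta\theta|x|$, condition (A3) holds with $\omega(\delta)=O(\delta)$. ∎
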